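# THE EXTENDED EXTREMAL PRINCIPLE BEYOND ASPLUND SPACES: AN EXACT CRITERION IN TERMS OF THE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger proved that, in Asplund spaces, the primal and dual constants of uniform regularity coincide for collections of closed sets and for closed-graph multifunctions. We replace the assumption on the space by one on the sets. The dual constants are computed with Fréchet $\varepsilon$-normals, $\varepsilon\downarrow0$, which does not change them in Asplund spaces. A closed subset $M$ of an arbitrary Banach space contains no *skew tree*, a configuration defined by primal inequalities, if and only if the constants coincide for every pair formed by a closed subset of $M$ and a closed convex set. For multifunctions and finite collections, it is sufficient that the graph, respectively the product of the nonconvex sets, contain no skew tree. Closed sets covered by countably many sums of an Asplund subspace and a compact set contain no skew trees. Neither do closed sets of finite Hausdorff dimension. A closed subset of a weakly compact set can contain one.

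*2020 Mathematics Subject Classification*: Primary: 49J52, 49J53; Secondary: 46B22, 49K27, 90C48.

*Key words and phrases*: Extremal principle, Stationarity, Regularity, Normal cone, Multifunction, Asplund space, Tree.

## 1. INTRODUCTION

The extremal principle of Kruger and Mordukhovich [12] takes the place of the separation theorem when the sets are not convex. Mordukhovich and Shao [15] showed that it holds for all closed sets exactly when the space is Asplund.

Kruger [10] gave the principle a quantitative and reversible form. With a collection of closed sets he associated a primal constant $\hat\theta$, measuring how well the sets keep intersecting under translations, and a dual constant $\hat\eta$, built from Fréchet normals. In an Asplund space $\hat\theta=\hat\eta$ [10, Theorem 4(vi)], and the same is true for multifunctions [10, Theorem 6(vii)]. The equivalence $\hat\theta=0\Leftrightarrow\hat\eta=0$ is the *extended extremal principle*.

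Later work has added information on the separating functionals [20], and has treated general product norms [3], infinite collections [11] and sequences in place of a reference point [4]. The two-sided statement in the most recent of these papers [4, Theorem 3.2] still requires the space to be Asplund or all the sets to be convex.

Outside Asplund spaces one usually passes to the larger Clarke or Ioffe normal cones, which give sufficient conditions of regularity [3, 9, 20], or measures normals in the norm of an auxiliary space [8]. Cone-constrained systems with a general image space are studied in [14].

The Asplund property is necessary if all closed sets are to be covered, so a better theorem must distinguish between sets. We determine the closed sets $M$ in an arbitrary Banach space for which the equality of the constants is valid hereditarily, that is, for every closed subset of $M$ paired with every closed convex set. They are the sets containing no *skew tree* (Theorem 4). Whenever $M$ contains such a tree, even the ordinary extremal principle fails for a closed subset of $M$ and a translated convex cone with nonempty interior.

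The criterion can be verified in situations where the space gives no help. For instance, the constants coincide for any finite collection of closed sets each of which is convex or is covered by countably many sets of the form "Asplund subspace + compact set" (Corollary 3.1). Kruger's theorem is the case in which the whole space is one such subspace.

Two restrictions should be kept in mind:

- The dual constant, denoted $\tilde\eta$, uses $\varepsilon$-normals with $\varepsilon\downarrow0$. We prove $\tilde\eta=\hat\eta$ in Asplund spaces and for constraint systems on an Asplund domain, but not in general.
- For several nonconvex sets the tree condition is imposed on their product, and for a multifunction on its graph. In these two cases only sufficiency is claimed.

Trees have been used to detect the failure of the Asplund property since Stegall [18]. Our inductive choice of points and functionals resembles the constructions of Baudier, Kalton and Lancien [1]. The main difficulty is to attach to each point one functional that serves all step lengths at once. We resolve it by a minimality argument in the spirit of Ellis [6], combined with the refinement of partitions familiar from Nisio's semigroup [17]. The passage from a Fermat rule to the equality of constants follows the scheme of [10].

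Section 2 deals with a Fermat rule for convex functions minimized over a closed set. Sections 3 and 4 apply it to collections of sets and to multifunctions.

All spaces are real Banach spaces, and products carry the maximum norm. $B_r(x)$ is a closed ball, and $B$, $B^*$ are the closed unit balls of a space and of its dual. For $x\in\Omega$ and $\varepsilon\ge0$,
$$N_\varepsilon(x|\Omega)=\Big\{x^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\},$$
and $N=N_0$ is the Fréchet normal cone. We write $\partial$ for the Fréchet subdifferential, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential of convex analysis, and $\iota_\Omega$ for the indicator function. Besides the Ekeland variational principle [5], we use the following facts.

**(A)** [19] If $g$ is convex and continuous, $J$ is a bounded linear operator and $C$ is convex, then
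$$\partial_\varepsilon(g\circ J)(x)=J^*\partial_\varepsilon g(Jx),\qquad \partial_\varepsilon(g+\iota_C)\subset\partial_\varepsilon g+\partial_\varepsilon\iota_C,\qquad N_\varepsilon(x|C)=N(x|C)+\varepsilon B^*.$$

**(B)** [16] If $U$ is Asplund, every nonempty bounded subset of $U^*$ has nonempty relatively weak\* open subsets of arbitrarily small diameter.

**(C)** [7] Let $f$ be lower semicontinuous on an Asplund space and let $f+\alpha\|\cdot-x\|$ have a finite local minimum at $x$. Then for each $\delta>0$ there are $x'\in B_\delta(x)$ and $x^*\in\partial f(x')$ with $\|x^*\|\le\alpha+\delta$. In particular, for a closed set $\Omega$ in an Asplund space,
$$N_\delta(x|\Omega)\subset\bigcup_{x'\in\Omega\cap B_\delta(x)}N(x'|\Omega)+3\delta B^*.\tag{1}$$

## 2. REAL-VALUED FUNCTIONS

### 2.1. The Fermat property

A closed set $M\subset X$ has the *Fermat property* if the following holds.

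**(FP)** If a convex Lipschitz function $g:X\to\mathbb R$ has a local minimum on $M$ at $\bar x$, then for every $\varepsilon>0$ there are $x\in M\cap B_\varepsilon(\bar x)$ and $x^*\in\partial_\varepsilon g(\bar x)$ with $-x^*\in N_\varepsilon(x|M)$.

**Proposition 1.** *Let $M\subset X$ have (FP).*

(i) *If $C\subset Y$ is closed and convex, then $M\times C$ has (FP).*

(ii) *If $J:X\to Y$ is bounded and linear, and $\|x-x'\|\le\kappa\|Jx-Jx'\|$ for some $\kappa$ and all $x,x'\in M$, then $J(M)$ is closed and has (FP).*

*Proof.* (i) Let $(\bar x,\bar y)$ minimize $g$ on $(M\times C)\cap B_r(\bar x,\bar y)$, and put $C_r=C\cap B_r(\bar y)$. The function $h(x)=\inf_{y\in C_r}g(x,y)$ is convex and Lipschitz. It has a local minimum on $M$ at $\bar x$, and $h(\bar x)=g(\bar x,\bar y)$.

For $0<\varepsilon<r^2$, take $x$ and $x^*\in\partial_\varepsilon h(\bar x)$ as in (FP). Then $(x^*,0)\in\partial_\varepsilon(g+\iota_{X\times C_r})(\bar x,\bar y)$. By (A) there is a $y^*$ with $(x^*,y^*)\in\partial_\varepsilon g(\bar x,\bar y)$ and $\langle y^*,y-\bar y\rangle\ge-\varepsilon$ on $C_r$.

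Ekeland's principle gives $y\in C\cap B_{\sqrt\varepsilon}(\bar y)$ with $-y^*\in N_{\sqrt\varepsilon}(y|C)$. Hence $-(x^*,y^*)\in N_{\varepsilon+\sqrt\varepsilon}((x,y)|M\times C)$.

(ii) The set $J(M)$ is complete. Apply (FP) to $g\circ J$ and use (A). It remains to note that $-J^*y^*\in N_\varepsilon(x|M)$ implies $-y^*\in N_{\kappa\varepsilon}(Jx|J(M))$. ∎

### 2.2. Skew trees

Let $T$ be the countable set of finite strictly increasing sequences of rational numbers from $(0,1]$, including the empty sequence. Write $r\preceq s$ if $r$ is an initial segment of $s$.

The *height* $|s|$ is the last term of $s$, with $|\emptyset|=0$. A node of height $1$ is a *leaf*. A node $s\ne\emptyset$ is a *child* of the node $s^-$ obtained by deleting its last term.

A family $(x_s)_{s\in T}$ in $X$ has the *velocities*
$$v_s=\frac{x_s-x_{s^-}}{|s|-|s^-|},\qquad s\ne\emptyset .$$
We call it a **skew tree** if
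$$\sup_{s\neq\emptyset}\|v_s\|<\infty,\qquad \inf_{\ell\text{ a leaf}}\operatorname{dist}\big(\mathbb R_+(x_\ell-x_\emptyset),\ \operatorname{conv}\{v_s\mid s\not\preceq\ell\}\big)>0.\tag{2}$$
Thus the direction travelled along a branch cannot be approximated by averaging the velocities off that branch.

By the separation theorem, the second condition in (2) holds if and only if there is a bounded family $(k_\ell)$ in $X^*$, indexed by the leaves, such that
$$\langle k_\ell,x_\ell-x_\emptyset\rangle\le0,\qquad \langle k_\ell,v_s\rangle\ge1\quad\text{whenever }s\not\preceq\ell.\tag{3}$$
Translations and dilations preserve skew trees.

**Example 1.** Let $X$ be the space $\ell_\infty$ indexed by the leaves, and let $s\wedge\ell$ be the longest common initial segment of $s$ and $\ell$. Put $w_s(\ell)=|s\wedge\ell|$ and $x_s=|s|\mathbf 1-w_s$. Then $v_s$ is the characteristic function of $\{\ell\mid s\not\preceq\ell\}$, and $x_\ell(\ell)=0$. So the coordinate functionals satisfy (3).

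This skew tree is relatively weakly compact. Indeed, every sequence of nodes has a subsequence $(s_n)$ of one of three kinds:

- it is constant;
- it passes through distinct children of one node $q$, in which case put $q_n=q$;
- its longest common initial segments $q_n$ with one infinite branch strictly increase.

In the last two cases $w_{q_n}$ converges in norm. The vectors $w_{s_n}-w_{q_n}$ are bounded and disjointly supported, hence weakly null. Passing to a further subsequence along which $|s_n|$ converges, we obtain weak convergence of $x_{s_n}$.

**Theorem 1.** *A closed subset of a Banach space which contains no skew tree has (FP).*

### 2.3. Construction of a tree

Theorems 1 and 2 both rest on the next lemma. Sets of functionals carry the weak\* topology. Elements $z=(x,t,k)$ of the set $Z$ below are called *states*. The components of $z'$ and $z_n$ are written $(x',t',k')$ and $(x_n,t_n,k_n)$.

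**Lemma 1.** *Let $M$ be a closed set without (FP). After a translation and a dilation of $M$, there are $L\ge1$, a compact set $K\subset LB^*$ and a closed set $Z\subset(M\cap B)\times[0,1]\times K$ with the following properties.*

(Z1) *$(0,1,k)\in Z$ for some $k$.*

(Z2) *If $(x,0,k)\in Z$, then $\langle k,x\rangle\le0$.*

(Z3) *Given $(x,t,k)\in Z$, $t'\in[0,t)$, a finite set $\Phi\subset K$ and a neighbourhood $W$ of $k$, there is $(x',t',k')\in Z$ such that*
$$k'\in W,\qquad \|x'-x\|\le t-t',\qquad \langle f,x'-x\rangle>t-t'\quad(f\in\Phi).$$

*Proof.* *Step 1: normalization.* Let (FP) fail for a $\mu$-Lipschitz function $g$, a point $\bar x$ and a number $\varepsilon$. Choose $r\in(0,\varepsilon)$ such that $2\mu r\le\varepsilon$ and $g\ge g(\bar x)$ on $M\cap B_r(\bar x)$. For $x$ in this set, each $x^*\in\partial g(x)$ belongs to $\partial_\varepsilon g(\bar x)$ and satisfies $\langle x^*,x-\bar x\rangle\ge0$.

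Put $K=-(5/\varepsilon)\partial_\varepsilon g(\bar x)$, a compact convex set. Choose $L\ge1$ with $K\subset LB^*$, and replace $M$ by $(M-\bar x)/r$. For every $x\in M\cap B$ we now have
$$R_0(x):=\{k\in K\mid\langle k,x\rangle\le0\}\ne\emptyset,\qquad K\cap N_5(x|M)=\emptyset.\tag{4}$$

*Step 2: finitely many functionals can be increased together.* Let $M_t=M\cap(1-t)B$. For $x\in M_t$, $0<\rho\le t$ and finite $\Phi\subset K$, set
$$S(x,\rho,\Phi)=\{x'\in M\mid\|x'-x\|\le\rho/2,\ \langle f,x'-x\rangle\ge2\rho\ \ (f\in\Phi)\}\subset M_{t-\rho}.$$
We claim that this set is nonempty. Otherwise $\Phi\neq\emptyset$, and the $C^1$ function
$$h(y)=-\nu\log\sum_{f\in\Phi}\exp\big(-\langle f,y-x\rangle/\nu\big)\le\min_{f\in\Phi}\langle f,y-x\rangle$$
is smaller than $2\rho$ on $M\cap B_{\rho/2}(x)$. For small $\nu>0$ we also have $h(x)>-\rho/2$.

Ekeland's principle gives a point $y$ which maximizes $h-5\|\cdot-y\|$ on $M\cap B_{\rho/2}(x)$ and satisfies $5\|y-x\|\le h(y)-h(x)<5\rho/2$. So $y$ is interior to the ball, and $h'(y)\in N_5(y|M)$. Since $h'(y)\in\operatorname{conv}\Phi\subset K$, this contradicts (4).

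*Step 3: transporting functionals backwards.* A *field* on $M_t$ assigns a nonempty compact subset of $K$ to each point of $M_t$. Fields are ordered by pointwise inclusion. For $1\ge t>t'\ge0$ and a field $R$ on $M_{t'}$, define
$$(D_{t,t'}R)(x)=\bigcap_{\Phi}\ \operatorname{cl}\bigcup_{x'\in S(x,t-t',\Phi)}R(x'),\qquad x\in M_t,$$
where $\Phi$ runs over the finite subsets of $K$. By Step 2, this is the intersection of a downward directed family of nonempty compact sets. Thus $D_{t,t'}$ is a monotone map from fields on $M_{t'}$ to fields on $M_t$.

Moreover, for $t>t'>t''$,
$$D_{t,t'}D_{t',t''}R\subset D_{t,t''}R.$$
Indeed, let $k$ belong to the left-hand side at $x$, let $W\ni k$ be open, and fix $\Phi$. Applying the definition twice gives $x'\in S(x,t-t',\Phi)$ and $x''\in S(x',t'-t'',\Phi)$ with $R(x'')\cap W\neq\emptyset$. Adding the defining inequalities gives $x''\in S(x,t-t'',\Phi)$.

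*Step 4: reversing the inclusion.* Consider all systems $E=(E_{t,t'})$ of monotone maps between the same sets of fields such that
$$E_{t,t'}R\subset D_{t,t'}R,\qquad E_{t,t'}E_{t',t''}R\subset E_{t,t''}R\tag{5}$$
for all admissible indices and fields. The system $D$ is one of them.

The pointwise intersection of a chain of such systems is another one. Compactness keeps its values nonempty, and monotonicity preserves (5). By Zorn's lemma there is a minimal system $E$. Put
$$\tilde E_{t,t'}R=\bigcap_{t=t_0>\dots>t_m=t'}E_{t_0,t_1}\cdots E_{t_{m-1},t_m}R .$$
By (5) and monotonicity, refining a partition decreases the corresponding composition. Hence $\tilde E_{t,t'}$ maps fields to fields. It is monotone, and $\tilde E_{t,t'}R\subset E_{t,t'}R$.

The field $\tilde E_{t,t'}\tilde E_{t',t''}R$ lies in the composition along every partition of $[t'',t]$ containing $t'$. Therefore it lies in $\tilde E_{t,t''}R$. So $\tilde E$ satisfies (5), and minimality gives $\tilde E=E$. Consequently
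$$E_{t,t''}R\subset E_{t,t'}E_{t',t''}R\subset D_{t,t'}E_{t',t''}R .$$
With $R_0$ from (4) and $R_t=E_{t,0}R_0$ for $t>0$, we obtain
$$R_t\subset D_{t,t'}R_{t'}\qquad(0\le t'<t\le1).\tag{6}$$

*Step 5: the states.* Let $Z$ be the closure of $Z_0=\{(x,t,k)\mid x\in M_t,\ k\in R_t(x)\}$. Property (Z1) holds because $R_1(0)\ne\emptyset$.

By (4) and (6) with $t'=0$, we have $\langle k,x\rangle\le Lt$ on $Z_0$. The pairing is continuous on $K\times X$, so this inequality passes to $Z$ and gives (Z2).

To prove (Z3), take $W$ open. Choose $(\tilde x,\tilde t,\tilde k)\in Z_0$ with $\tilde k\in W$, $\tilde t>t'$ and $(\tilde x,\tilde t)$ close to $(x,t)$. By (6) there are $x'\in S(\tilde x,\tilde t-t',\Phi)$ and $k'\in R_{t'}(x')\cap W$. Then, for $f\in\Phi$,
$$\|x'-x\|\le(\tilde t-t')/2+\|\tilde x-x\|,\qquad\langle f,x'-x\rangle\ge2(\tilde t-t')-L\|\tilde x-x\|.$$
A sufficiently close approximation gives (Z3). ∎

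*Proof of Theorem 1.* Suppose that $M$ does not have (FP), and apply Lemma 1. Enumerate $T$ so that each node precedes its children. We choose states $(x_s,1-|s|,k_s)\in Z$ in this order, starting from (Z1), so that $\|v_s\|\le1$ and
$$\langle k_s,v_r\rangle>1\quad\text{for all nodes }r,s\text{ already treated with }r\not\preceq s.\tag{7}$$

Let $s$ be the next node. Let $\Phi$ consist of the functionals chosen so far, and put
$$W=\{k\mid\langle k,v_r\rangle>1\text{ for all treated }r\not\preceq s^-\}.$$
By (7), $W$ is a neighbourhood of $k_{s^-}$. Apply (Z3) to the state of $s^-$ with $t'=1-|s|$. The choice of $W$ gives (7) for the new functional, and the choice of $\Phi$ gives it for the new velocity.

By (Z2) and (7), the resulting family satisfies (3). It is therefore a skew tree in $M$. ∎

### 2.4. Sets with the Fermat property

**Theorem 2.** *A closed subset $M$ of a Banach space has (FP) in each of the following cases:*

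(i) *$M\subset\bigcup_{j=1}^\infty(U_j+Q_j)$, where the $U_j$ are closed Asplund subspaces and the $Q_j$ are norm compact sets;*

(ii) *$M$ has finite Hausdorff dimension.*

For the proof we single out states from which the set branches at every small scale. In the setting of Lemma 1, write $z'\le_\Phi z$ for two states if
$$\|x'-x\|\le t-t',\qquad\langle f,x'-x\rangle\ge t-t'\quad(f\in\Phi).$$
This relation is reflexive, transitive and closed.

For $0<b<1/2$, let $G_b$ consist of the states $z$ with $t>0$ for which there are a finite $\Phi\subset K$ and a continuous $\omega:K\to\mathbb R$ with $\omega(k)=0$ and
$$\langle k',x'-x\rangle\le b(t-t')+\omega(k')\quad\text{for all }z'\le_\Phi z.\tag{8}$$

**Lemma 2.** *Each $G_b$ is nonempty. Let $z\in G_b$, $b<b'<1/2$, $\kappa=(L+2)/(b'-b)$ and $0<\rho<t/\kappa$, and let $W$ be a neighbourhood of $k$. Then there is a sequence $z_n\in G_{b'}$ such that $k_n\in W$, $\|x_n-x\|\le t-t_n\le\kappa\rho$, and*
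$$\langle k_n,x_m-x_n\rangle\ge\max\{\rho/3,\ \|x_m-x_n\|/5\}\qquad(n<m).\tag{9}$$

*Proof.* We begin with an ordering argument of Brézis–Browder type [2]. Let $\Lambda:Z\to\mathbb R$ be bounded and continuous, and fix $\Phi$ and a state $\zeta_1$. Choose successively $\zeta_{n+1}\le_\Phi\zeta_n$ with
$$\Lambda(\zeta_{n+1})\ge\max\Big\{\Lambda(\zeta_n),\ \sup_{z'\le_\Phi\zeta_n}\Lambda(z')-1/n\Big\}.$$
The second components decrease, so the first two components converge. As $K$ is compact, the sequence has a cluster point $\hat z\in Z$. We have $\hat z\le_\Phi\zeta_n$ for all $n$, and $\Lambda(\hat z)=\lim\Lambda(\zeta_n)$. Hence
$$\hat z\le_\Phi\zeta_1,\qquad\Lambda(\hat z)\ge\Lambda(\zeta_1),\qquad\Lambda(z')\le\Lambda(\hat z)\ \text{ for all }z'\le_\Phi\hat z.\tag{10}$$

Suppose that $\Lambda(z')=\langle k',x'-y\rangle+\beta t'-\psi(k')$, with $\psi$ continuous and $0<\beta<1/2$. If $\hat t>0$, the last part of (10) shows that $\hat z\in G_\beta$, with
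$$\omega(k')=\psi(k')-\psi(\hat k)+\langle\hat k-k',\hat x-y\rangle .$$
Take $y=0$, $\psi=0$, $\beta=b$, and $\zeta_1$ from (Z1). Then $\Lambda(\hat z)\ge b$, so $\hat t>0$ by (Z2). Thus $G_b\neq\emptyset$.

Now let $z$ satisfy (8) with $\Phi_0$ and $\omega$, and let $\Phi\supset\Phi_0$ be a finite subset of $K$. Put $W'=\{k'\in W\mid\omega(k')<(1/2-b)\rho\}$. Choose a continuous $\chi\ge0$ on $K$ with $\chi(k)=0$ and $\chi>(L+2)\rho$ outside $W'$. Define
$$\Lambda(z')=\langle k',x'-x\rangle-b'(t-t')-\omega(k')-\chi(k').$$
By (Z3) there is $\zeta_1\le_\Phi z$ with second component $t-\rho$, at whose third component $\omega+\chi<\rho$. Then $\Lambda(\zeta_1)\ge-(L+2)\rho$.

Take $\hat z$ from (10) and put $\hat\tau=t-\hat t\ge\rho$. By (8),
$$-(L+2)\rho\le\Lambda(\hat z)\le-(b'-b)\hat\tau-\chi(\hat k).$$
Therefore $\hat\tau\le\kappa\rho<t$ and $\hat k\in W'$. In particular $\hat z\in G_{b'}$. Using (8) again, we get
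$$\langle\hat k,\hat x-x\rangle\le\hat\tau/2,\qquad \langle f,\hat x-x\rangle\ge\hat\tau\quad(f\in\Phi),\qquad\|\hat x-x\|\le\hat\tau .$$

Let $z_n$ be the state $\hat z$ obtained for $\Phi=\Phi_0\cup\{k_1,\dots,k_{n-1}\}$, and put $\tau_n=t-t_n\in[\rho,\kappa\rho]$. For $n<m$,
$$\langle k_n,x_m-x_n\rangle\ge\tau_m-\tau_n/2,\qquad\|x_m-x_n\|\le\tau_m+\tau_n.$$
Pass to a subsequence on which $|\tau_n-\tau|\le\tau/20$ for some $\tau\ge\rho$. The two bounds become $0.425\,\tau$ and $2.1\,\tau$, which gives (9). ∎

*Proof of Theorem 2.* Both assumptions are preserved by translations and dilations. Suppose that $M$ does not have (FP), and apply Lemmas 1 and 2.

(i) Let $G=\bigcup_{0<b<1/2}G_b$, and let $H\subset M$ be the closure of the set of first components of its states. The sets $U_j+Q_j$ are closed. By Baire's theorem there are an open set $O\subset X$ and one of these sets, $U+Q$, such that $\emptyset\ne O\cap H\subset U+Q$.

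Let $K'$ be the nonempty set of third components of the states in $G$ with $x\in O$. Apply (B) to their restrictions to $U$. We obtain a weak\* open set $W$ meeting $K'$ such that
$$\|(k'-k'')|_U\|\le1/10\qquad(k',k''\in K'\cap W).$$

Take $z\in G$ with $x\in O$ and $k\in W$. Apply Lemma 2 with $\rho$ so small that all $x_n$ lie in $O$. Then $k_n\in K'\cap W$ and $x_n=u_n+q_n$ with $u_n\in U$, $q_n\in Q$. Pass to a subsequence along which $q_n$ and $\langle k,x_n\rangle$ converge.

For $d_n=x_{n+1}-x_n$ we have $\operatorname{dist}(d_n,U)\to0$ and $\langle k,d_n\rangle\to0$. By (9),
$$\langle k_n,d_n\rangle=\langle k_n-k,d_n\rangle+o(1)\le\tfrac1{10}\|d_n\|+o(1)\le\tfrac12\langle k_n,d_n\rangle+o(1).$$
This contradicts $\langle k_n,d_n\rangle\ge\rho/3$.

(ii) Fix $p>0$, numbers $0<b_0<b_1<\dots<1/2$ and a state $(x,t,k)\in G_{b_0}$. Put $\kappa_n=(L+2)/(b_n-b_{n-1})$. Choose $\rho_n\downarrow0$ and integers $m_n\ge2$ with
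$$\sum_{n\ge1}\kappa_n\rho_n<t,\qquad\sum_{j>n}\kappa_j\rho_j\le\frac{\rho_n}{12L},\qquad m_n\ge\Big(\frac{6L}{\rho_{n+1}}\Big)^p.$$
Starting from the fixed state, use Lemma 2 to give each state of generation $n-1$ exactly $m_n$ successors in $G_{b_n}$. Their first components lie within $\kappa_n\rho_n$ of that of the parent, and are at least $\rho_n/(3L)$ apart.

Each infinite line of descent determines a limit point in $M$. If two lines differ by generation $n$, their limits are at least $\rho_n/(6L)$ apart.

Give the lines the uniform product probability. Suppose that a set has diameter $d\in[\rho_{n+1}/(6L),\rho_n/(6L))$. Then the lines ending in it lie in one cylinder of generation $n$, whose probability is at most $1/m_n\le d^p$. Single points receive probability zero. Hence the $p$-dimensional Hausdorff measure of $M$ is at least $1$. Since $p$ is arbitrary, this contradicts (ii). ∎

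## 3. COLLECTIONS OF SETS

### 3.1. Constants

Let $\Omega_1,\dots,\Omega_n$ $(n>1)$ be closed subsets of a Banach space $X$, and let $\bar x\in\bigcap_i\Omega_i$. The primal constants of [10] are
$$\theta_\rho[\Omega_1,\dots,\Omega_n](\bar x)=\sup\Big\{r\ge0\ \Big|\ \bigcap_{i}(\Omega_i-a_i)\cap B_\rho(\bar x)\ne\emptyset\ \text{ for all }a_i\in rB\Big\},$$
$$\hat\theta[\Omega_1,\dots,\Omega_n](\bar x)=\liminf_{\Omega_i\ni\omega_i\to\bar x,\ \rho\downarrow0}\frac{\theta_\rho[\Omega_1-\omega_1,\dots,\Omega_n-\omega_n](0)}{\rho}.$$
Our dual constant is
$$\tilde\eta[\Omega_1,\dots,\Omega_n](\bar x)=\lim_{\delta\downarrow0}\ \inf\Big\{\Big\|\sum_ix_i^*\Big\|\ \Big|\ x_i\in\Omega_i\cap B_\delta(\bar x),\ x_i^*\in N_\delta(x_i|\Omega_i),\ \sum_i\|x_i^*\|=1\Big\},$$
with $\inf\emptyset=\infty$. Replacing $N_\delta$ by $N$ gives the constant $\hat\eta$ of [10]. We omit the arguments when they are clear.

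The constants $\hat\theta$, $\tilde\eta$, $\hat\eta$ do not change if the sets are intersected with a closed ball around $\bar x$. The assumptions below therefore need to hold only locally.

**Theorem 3.**

(i) *$\hat\theta\le\tilde\eta\le\hat\eta$.*

(ii) *Let $0\le m\le n$ and let $\Omega_{m+1},\dots,\Omega_n$ be convex. If $\Omega_1\times\dots\times\Omega_m$ has (FP), in particular if it contains no skew tree, then $\hat\theta=\tilde\eta$.*

(iii) *If $X$ is Asplund, then $\tilde\eta=\hat\eta$.*

*Proof.* (i) The second inequality is obvious. Let $0<\alpha<\hat\theta$, let $\delta$ be small, and let $x_i,x_i^*$ be as in the definition of $\tilde\eta$. Given $h_i\in B$, for each small $\rho$ there is $u\in\rho B$ with $x_i+u+\alpha\rho h_i\in\Omega_i$ for all $i$. Then
$$\langle x_i^*,u+\alpha\rho h_i\rangle\le\delta(1+\alpha)\rho+o(\rho).$$
Add these inequalities, divide by $\rho$, let $\rho\downarrow0$ and take the supremum over the $h_i$. The result is $\alpha\le\|\sum_ix_i^*\|+n\delta(1+\alpha)$. Hence $\alpha\le\tilde\eta$.

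(ii) We may assume $\hat\theta<\infty$. Let $\hat\theta<\alpha<\alpha'$ and $0<\gamma<1/\alpha'$. There are arbitrarily small $\rho$, points $\omega_i\in\Omega_i$ arbitrarily close to $\bar x$, and $a_i\in\alpha\rho B$ with
$$\bigcap_i(\Omega_i-\omega_i-a_i)\cap\rho B=\emptyset.$$
The set $P=X\times\Omega_1\times\dots\times\Omega_n$ has (FP) by Proposition 1(i). On $X^{n+1}$ define
$$f(u,y)=\max_i\|y_i-\omega_i-a_i-u\|,\qquad\|(u,y)\|_\gamma=\|u\|+\gamma\max_i\|y_i\|.$$
Since $f(0,\omega)\le\alpha\rho$, Ekeland's principle gives $(u^0,y^0)\in P$ with $\|(u^0,y^0-\omega)\|_\gamma<\rho$ which minimizes
$$g=f+\alpha'\|\cdot-(u^0,y^0)\|_\gamma$$
on $P$. As $\|u^0\|<\rho$, the value $\sigma=f(u^0,y^0)$ is positive.

By (FP), for each $\varepsilon>0$ there are $(u^*,y^*)\in\partial_\varepsilon g(u^0,y^0)$ and $x_i\in\Omega_i\cap B_\varepsilon(y_i^0)$ with $\|u^*\|\le\varepsilon$ and $-y_i^*\in N_\varepsilon(x_i|\Omega_i)$.

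The function $f$ is constant in the directions $(h,\dots,h)$. Applying the $\varepsilon$-subgradient inequality along them, with $\|h\|\to\infty$, gives $\|u^*+\sum_iy_i^*\|\le\alpha'(1+\gamma)$. Applying it at the point $(u^0,(\omega_i+a_i+u^0)_i)$, where $g=\alpha'\gamma\sigma$, gives
$$\sum_i\|y_i^*\|\ge1-\alpha'\gamma-\varepsilon/\sigma.$$
Normalize the functionals $-y_i^*$ and let $\varepsilon\downarrow0$. For fixed $\gamma$ the points $y_i^0$ can be made arbitrarily close to $\bar x$, so
$$\tilde\eta\le\frac{\alpha'(1+\gamma)}{1-\alpha'\gamma}.$$
Now let $\gamma\downarrow0$ and $\alpha'\downarrow\hat\theta$. The assertion about skew trees follows from Theorem 1.

(iii) This follows from (1). ∎

The covering condition in Theorem 2(i) is preserved by finite products. It can therefore be checked for each set separately.

**Corollary 3.1.** *Let $X$ be any Banach space. If each closed set $\Omega_i$ is convex or is covered by countably many sums of a closed Asplund subspace and a compact set, then $\hat\theta=\tilde\eta$.*

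For Asplund $X$, this corollary and Theorem 3(iii) give [10, Theorem 4(vi)]. The corollary also applies to all closed $\sigma$-compact sets, which need not be locally compact at $\bar x$. Examples are:

- the vectors in $\ell_1$ with at most $m$ nonzero coordinates;
- closed subsets of $C[0,1]$ consisting of Hölder functions, with no common exponent or constant required;
- closed subsets of $L_1[0,1]$ consisting of functions of bounded variation.

### 3.2. Extremal principle

Sets with a common point are *extremal* if arbitrarily small translations make their intersection empty. Then $\hat\theta=0$ at each common point. The next theorem is the counterpart of [10, Theorem 5] for an individual set.

**Theorem 4.** *For a closed subset $M$ of a Banach space $X$, the following conditions are equivalent:*

(i) *$M$ contains no skew tree;*

(ii) *every closed subset of $M$ has (FP);*

(iii) *$\hat\theta[\Omega_1,\Omega_2](\bar x)=\tilde\eta[\Omega_1,\Omega_2](\bar x)$ for every closed $\Omega_1\subset M$, closed convex $\Omega_2\subset X$ and $\bar x\in\Omega_1\cap\Omega_2$;*

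(iv) *$\tilde\eta[\Omega_1,\bar x+C](\bar x)=0$ whenever $\Omega_1\subset M$ is closed, $\bar x\in\Omega_1$, $C$ is a closed convex cone with nonempty interior, and the sets $\Omega_1$, $\bar x+C$ are extremal.*

*Proof.* Theorem 1 gives (i)⇒(ii), Theorem 3 gives (ii)⇒(iii), and (iii)⇒(iv) is immediate.

Suppose that $M$ contains a skew tree. We may assume that $x_\emptyset=0$ and $\|v_s\|\le c$, and that (3) holds with $\|k_\ell\|\le L$. Let $\Omega_1$ be the closure of $\{x_s\mid s\in T\}$, and let $K$ be the weak\* closed convex hull of the $k_\ell$. We show that (iv) fails.

*Step 1: the cone.* Fix an integer $m\ge2(1+cL)$. Among $m$ distinct children $r_1,\dots,r_m$ of a node, at most one precedes a given leaf. By (3),
$$\frac1m\sum_{j=1}^m\langle k,v_{r_j}\rangle\ge1-\frac{1+cL}{m}\ge\frac12\tag{11}$$
for each $k=k_\ell$, and hence for each $k\in K$. Put $\gamma=1/(8c)$ and
$$C=\{y\in X\mid\langle k,y\rangle\ge\gamma\|y\|\ \text{ for all }k\in K\}.$$
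This is a closed convex cone. Let $e$ be the average of the velocities of $m$ children of the root. Then $\langle k,e\rangle\ge1/2$ on $K$ and $\gamma\|e\|\le1/8$. So $e\in\operatorname{int}C$, and the compact convex set $K+\gamma B^*$ does not contain $0$. By the bipolar theorem, the negative polar cone of $C$ is $-\mathbb R_+(K+\gamma B^*)$.

*Step 2: an extremal point.* Fix $k_0\in K$ and put $y_0=0$. Choose $y_{n+1}$ in the bounded set $\Omega_1\cap(y_n+C)$ so that it maximizes $k_0$ there to within $1/(n+1)$. These closed sets are nested and their diameters tend to zero. Their common point $\bar x$ satisfies
$$\bar x\in C,\qquad\Omega_1\cap(\bar x+C)=\{\bar x\}.$$
For $\lambda>0$ we have $\lambda e+C\subset C\setminus\{0\}$. Hence $\Omega_1$ does not meet $\bar x+\lambda e+C$, and the sets $\Omega_1$, $\bar x+C$ are extremal.

*Step 3: nodes near $\bar x$ have heights bounded away from $1$.* Given $s\ne\emptyset$, apply (3) to a leaf whose first term differs from that of $s$. Summing along the path to $s$ gives $L\|x_s\|\ge|s|$. On the other hand, for a leaf $\ell\succeq s$, the first inequality in (3) gives $\langle k_\ell,x_s\rangle\le cL(1-|s|)$.

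If $x_{s_n}\to\bar x$ and $|s_n|\to1$, these estimates yield $\|\bar x\|\ge1/L$ and $\inf_{k\in K}\langle k,\bar x\rangle\le0$. This contradicts $\bar x\in C$. So there is $\delta_0>0$ such that $|s|\le1-\delta_0$ whenever $\|x_s-\bar x\|<\delta_0$.

Let $x\in\Omega_1$ with $\|x-\bar x\|<\delta_0$, and let $k\in K$. For small $\rho$, choose $s$ with $\|x_s-x\|<\rho^2$, and $m$ children of $s$ whose heights exceed $|s|$ by numbers in $[\rho,\rho+\rho^2]$. By (11), one of them, $r$, has $\langle k,v_r\rangle\ge1/2$. Then
$$\langle k,x_r-x\rangle\ge\rho/2-O(\rho^2),\qquad \|x_r-x\|\le c\rho+O(\rho^2).$$
Therefore
$$\limsup_{\Omega_1\ni y\to x}\frac{\langle k,y-x\rangle}{\|y-x\|}\ge\frac1{2c}=4\gamma.\tag{12}$$

*Step 4: no separation.* Suppose that $\tilde\eta[\Omega_1,\bar x+C](\bar x)=0$. For every $\delta\in(0,\delta_0)$ there are then $\delta$-normals $x_1^*$, $x_2^*$ to the two sets, at points of $B_\delta(\bar x)$, with
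$$\|x_1^*\|+\|x_2^*\|=1,\qquad \|x_1^*+x_2^*\|\le\delta.$$
By (A) and Step 1, $\|x_2^*+\lambda q\|\le\delta$ for some $\lambda\ge0$ and $q\in K+\gamma B^*$. Consequently
$$\lambda(L+\gamma)\ge\|x_2^*\|-\delta\ge(1-3\delta)/2.$$
Also $\|x_1^*-\lambda q\|\le2\delta$, so $\lambda q$ is a $3\delta$-normal to $\Omega_1$. By (12), $3\gamma\lambda\le3\delta$. The two estimates for $\lambda$ are incompatible for small $\delta$. ∎

The assumptions of Theorem 2 pass to closed subsets. Combining Theorem 4 with Theorem 2 and Example 1 gives the following.

**Corollary 4.1.** *The sets in Theorem 2 contain no skew trees. On the other hand, $\ell_\infty$ contains a closed, relatively weakly compact set which forms an extremal pair with a translated closed convex cone, although $\hat\eta\ge\tilde\eta>0$ at the vertex. In particular, the compact sets in Theorem 2(i) and Corollary 3.1 cannot be replaced by weakly compact ones.*

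**Remark.** The passage to closed subsets in Theorem 4 is essential. The space $\ell_\infty$ has (FP) because it is convex, yet it contains a skew tree.

## 4. MULTIFUNCTIONS

### 4.1. Constants

Let $F:X\rightrightarrows Y$ have closed graph and let $(\bar x,\bar y)\in\operatorname{gph}F$. Put $\theta_\rho[F](x,y)=\sup\{r\ge0\mid B_r(y)\subset F(B_\rho(x))\}$ and
$$\hat\theta[F]=\liminf_{\operatorname{gph}F\ni(x,y)\to(\bar x,\bar y),\ \rho\downarrow0}\frac{\theta_\rho[F](x,y)}{\rho},$$
$$\tilde\eta[F]=\lim_{\delta\downarrow0}\ \inf\big\{\|x^*\|\ \big|\ (x,y)\in\operatorname{gph}F\cap B_\delta(\bar x,\bar y),\ (x^*,y^*)\in N_\delta((x,y)|\operatorname{gph}F),\ \|y^*\|=1\big\}.$$
Again $\hat\eta[F]$ is obtained by replacing $N_\delta$ by $N$. The condition $\hat\theta[F]>0$ is equivalent to metric regularity of $F$ at $(\bar x,\bar y)$ [10, Theorem 6(iii)].

**Theorem 5.**

(i) *$\hat\theta[F]\le\tilde\eta[F]\le\hat\eta[F]$.*

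(ii) *If $\operatorname{gph}F$ has (FP), in particular if it contains no skew tree, then $\hat\theta[F]=\tilde\eta[F]$.*

*Proof.* (i) Let $0<\alpha<\hat\theta[F]$, let $\delta$ be small, and let $(x,y)$, $(x^*,y^*)$ be as in the definition of $\tilde\eta[F]$. For $h\in B$ and small $\rho$ there is $x_\rho\in B_\rho(x)$ with $y+\alpha\rho h\in F(x_\rho)$. Hence
$$\alpha\langle y^*,h\rangle-\|x^*\|\le\delta\max(1,\alpha).$$
Taking the supremum over $h$ and letting $\delta\downarrow0$ gives $\alpha\le\tilde\eta[F]$. The second inequality is obvious.

(ii) We may assume $\hat\theta[F]<\infty$. Let $\hat\theta[F]<\alpha<\alpha'$ and $0<\gamma<1/\alpha'$. There are arbitrarily small $\rho$, points $(x,y)\in\operatorname{gph}F$ arbitrarily close to $(\bar x,\bar y)$, and $w\in B_{\alpha\rho}(y)\setminus F(B_\rho(x))$.

Ekeland's principle gives $(x_0,y_0)\in\operatorname{gph}F$ with $\|x_0-x\|+\gamma\|y_0-y\|<\rho$ which minimizes
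$$g(u,v)=\|v-w\|+\alpha'(\|u-x_0\|+\gamma\|v-y_0\|)$$
on the graph. Note that $y_0\ne w$.

By (FP), for each $\varepsilon>0$ there is $(x^*,y^*)\in\partial_\varepsilon g(x_0,y_0)$ whose negative is an $\varepsilon$-normal to the graph at a point of $B_\varepsilon(x_0,y_0)$. Since $g$ is $\alpha'$-Lipschitz in $u$, we have $\|x^*\|\le\alpha'$. The $\varepsilon$-subgradient inequality at $(x_0,w)$ gives
$$\|y^*\|\ge1-\alpha'\gamma-\varepsilon/\|y_0-w\|.$$
Normalizing and letting $\varepsilon\downarrow0$, we get $\tilde\eta[F]\le\alpha'/(1-\alpha'\gamma)$. Finally, let $\gamma\downarrow0$ and $\alpha'\downarrow\hat\theta[F]$. ∎

If $X$ and $Y$ are Asplund, Theorems 2 and 5 together with (1) give [10, Theorem 6(vii)].

### 4.2. Constraint systems

For constraint systems on an Asplund domain, the equality holds with exact Fréchet normals under the tree condition, whatever the image space.

**Theorem 6.** *Let $D\subset X$ be closed, $f:D\to Y$ Lipschitz, and $C\subset Y$ closed and convex. Put $F(x)=f(x)+C$ for $x\in D$ and $F(x)=\emptyset$ otherwise. If $\operatorname{gph}f$ contains no skew tree, then $\hat\theta[F]=\tilde\eta[F]$ at every point of $\operatorname{gph}F$. If, in addition, $X$ is Asplund, then $\hat\theta[F]=\hat\eta[F]$.*

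*Proof.* The linear map $(x,y,c)\mapsto(x,y+c)$ is bi-Lipschitz from $\operatorname{gph}f\times C$ onto $\operatorname{gph}F$. The first equality therefore follows from Theorem 1, Proposition 1 and Theorem 5.

Let $X$ be Asplund and let $\mu\ge1$ be a Lipschitz constant of $f$. Take a $\delta$-normal $(x^*,y^*)$ to $\operatorname{gph}F$ at $(x,f(x)+c)$. Varying $c$ and using (A), we find $y_1^*\in N(c|C)$ with $\|y_1^*-y^*\|\le\delta$.

Let $\varphi=-\langle x^*,\cdot\rangle-\langle y_1^*,f(\cdot)\rangle$ on $D$, and $\varphi=\infty$ elsewhere. Varying $x$ shows that $\varphi+3\mu\delta\|\cdot-x\|$ has a local minimum at $x$. By (C) there are $x_1\in D\cap B_\delta(x)$ and $e^*\in\partial\varphi(x_1)$ with $\|e^*\|\le4\mu\delta$. For $u\in D$ and $c'\in C$,
$$\langle x^*+e^*,u-x_1\rangle+\langle y_1^*,f(u)+c'-f(x_1)-c\rangle\le o(\|u-x_1\|).$$
So $(x^*+e^*,y_1^*)$ is a Fréchet normal to $\operatorname{gph}F$ at $(x_1,f(x_1)+c)$. Normalizing and letting $\delta\downarrow0$ gives $\hat\eta[F]\le\tilde\eta[F]$. ∎

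**Corollary 6.1.** *Let $X$ be Asplund, let $Y$ be any Banach space, and let $F$ be defined as in Theorem 6. Suppose that $f=A+f_0$, where $A$ is bounded and linear, and $f_0$ is Lipschitz with range in a $\sigma$-compact set. Then $\hat\theta[F]=\hat\eta[F]$ at every point of $\operatorname{gph}F$.*

*Proof.* The graph of $f$ lies in $\operatorname{gph}A+\{0\}\times f_0(D)$, and $\operatorname{gph}A$ is a closed Asplund subspace of $X\times Y$. Apply Corollary 4.1 and Theorem 6. ∎

The assumption on the range holds, for example, if $f_0$ maps bounded sets to relatively compact ones. Neither differentiability of $f_0$ nor an interior point of $C$ is needed.
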